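# CALENDAR LOCKING IN GROUP EFFICIENT RANDOMIZED-ADAPTIVE DESIGNS WITH DELAYED AND MISSING RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The group efficient randomized-adaptive design (Group ERADE) of Zhang and Zhang recruits patients in fixed calendar periods and attains the Cramér–Rao bound when responses are identically distributed. This paper asks what happens if the mean response varies periodically with the calendar, by the same amount under both treatments. We show that the design can synchronize with the calendar. For slowly growing groups and an arbitrarily small periodic effect, there is an open set of parameters on which the allocation proportion converges to a fixed fraction, although the target varies, and the estimators are inconsistent. When the period divides the denominator of the fraction, we determine this set locally, up to its boundary. For groups of constant size $m$, the same limits hold with an error exponentially small in $m$. The fluctuations of the locked design change regime when the randomization parameter $\alpha$ equals $1/2$. As a consequence, a small difference between even and odd periods erases small treatment effects, and for $\alpha\ge1/2$ it drives the type I error of the Wald test to one. Delayed and missing responses are allowed throughout.

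## 1 Preliminaries

A response-adaptive design uses accumulating outcomes to steer a trial toward a target allocation that depends on unknown parameters. Such designs are usually compared under the assumption that the responses to each treatment are identically distributed.

Efron [1] introduced the biased coin design, and Hu and Zhang [2] developed the general theory of the doubly adaptive biased coin design (DBCD). Hu, Rosenberger and Zhang [3] found the Cramér–Rao bound for the variance of the allocation proportion. Hu, Zhang and He [4] attained it with ERADE, whose allocation function is discontinuous. Zhang [5] and Yagouti, Degenne and Kaufmann [6] recently gave general classes of efficient multi-treatment designs. For recruitment in groups, with delayed and missing responses, Zhai et al. [7] studied the DBCD, and Zhang and Zhang [8] proposed Group ERADE.

The groups in [8] are calendar periods, such as weeks or months. It is therefore natural to ask how the design reacts to a calendar effect, such as two clinical teams working alternate weeks. Several related results are known. Steele [9] showed that under Efron's coin a fixed nuisance sequence inflates the variance by only a bounded factor. Duan and Hu [10] extended the limit theory of the DBCD to certain time-varying responses. Villar, Bowden and Wason [11] documented the inflation of type I error caused by patient drift, and Qin and Russo [12] studied the confounding of bandit algorithms by exogenous variation. To our knowledge, the limit of an ERADE-type design under a periodic effect has not been determined.

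One might expect a periodic effect to average out, as it does for designs with slowly varying allocation probabilities (Proposition 2.4). In this paper we prove that it need not average out under Group ERADE. With large groups, the design switches between its high and low probabilities in an almost periodic pattern. The responses feed the calendar back into this pattern, and the two lock together. We find the locking region, the resulting bias, the limit laws and the behavior of the Wald test.

The ideas behind this picture come from other fields. The switching rule is that of a sigma-delta modulator, whose relation to circle rotations is classical [13]. Locking of an oscillator to a periodic input goes back to Adler [14]. The three regimes in Theorem 2.2 are those of Friedman's urn [15] and of the correlated Bernoulli process [16]. None of these results is used in the proofs.

Section 2 gives the framework and the main results. Section 3 evaluates them in two examples, and Section 4 concludes. The proofs are in the appendix.

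## 2 Group ERADE with a Periodic Calendar Effect

### 2.1 Framework

Two treatments are compared. Group $j$ is recruited in period $j$ and has $\chi_j$ patients, and $\tau_j=\chi_1+\dots+\chi_j$. Let $N_j$ be the number of patients in the first $j$ groups who receive treatment 1, and put $\pi_j=N_j/\tau_j$.

**Assumption 1.** The group sizes are deterministic and nondecreasing, and one of the following holds:

- (G) $\chi_{j+1}/\chi_j\to1$ and $\chi_j/\log j\to\infty$;
- (F) $\chi_j=m$ for all $j$.

For example, $\chi_j=\lceil\log^2(j+1)\rceil$ and $\chi_j=\lceil\sqrt j\,\rceil$ satisfy (G). They also satisfy the growth condition of [8],

$$\chi_j=o(\tau_j^{1/2-\varphi})\quad\text{for some }\varphi>0.\tag{2.1}$$

**Assumption 2.** The sequence $(z_j)$ has period $Q$, mean zero and $|z_j|\le1$. For a fixed $\lambda>0$, the response $\xi^{(j)}_{i,k}$ of patient $i$ in group $j$ to treatment $k$ satisfies

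$$\mathbb E\,\xi^{(j)}_{i,k}=\theta_k+\varepsilon z_j,\qquad \mathbb E\exp\big(|\xi^{(j)}_{i,k}-\theta_k-\varepsilon z_j|/\lambda\big)\le2 .$$

The response is missing with probability $\beta_k<1$. Otherwise it is first available for the allocation of group $j+1+\eta^{(j)}_{i,k}$. The delay $\eta^{(j)}_{i,k}$ is a nonnegative integer whose law depends only on $k$ and has finite mean. All responses, delays and missingness indicators are independent.

Thus the treatment effect is $\theta_1-\theta_2$ in every period, and $\varepsilon=0$ gives the homogeneous model. Write $\Theta=(\theta_1,\theta_2)$, and let $\nu=\rho(\Theta)$ be the target. For a fixed $0<\alpha<1$, the design runs as follows.

*Initial Step.* The first two groups are allocated by restricted randomization.

*Estimation Step.* Let $T_{j,k}$ and $S_{j,k}$ be the number and the sum of the responses to treatment $k$ that are available for the allocation of group $j+1$. With initial guesses $\theta_{0,k}$, put

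$$\hat\theta_{j,k}=\frac{S_{j,k}+\theta_{0,k}}{T_{j,k}+1},\qquad \hat\Theta_j=(\hat\theta_{j,1},\hat\theta_{j,2}),\qquad\hat\rho_j=\rho(\hat\Theta_j).$$

*Allocation Step.* The patients of group $j+1$ independently receive treatment 1 with probability

$$p_{j+1}=\alpha\hat\rho_j+(1-\alpha)b_{j+1},\qquad b_{j+1}=\begin{cases}1,&\pi_j<\hat\rho_j,\\0,&\pi_j>\hat\rho_j.\end{cases}\tag{2.2}$$

**Remark 1.** This is the rule of [8], apart from a convention at exact ties. If $\pi_j=\hat\rho_j$, we choose $b_{j+1}\in\{0,1\}$ by any rule based on the available data and independent randomization. Tossing a $\hat\rho_j$-coin gives each patient the probability $\hat\rho_j$ prescribed in [8].

### 2.2 Asymptotic Properties

**Condition 1.** The function $\rho:\mathcal I^2\to(0,1)$ is continuously differentiable, where $\mathcal I$ is an open interval containing all possible values of the estimators.

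**Condition 2.** The fraction $r=a/q\in(0,1)$ is in lowest terms, and $\Theta^*\in\mathcal I^2$ satisfies

$$\rho(\Theta^*)=r,\qquad K:=\frac{\partial_1\rho(\Theta^*)}{r}-\frac{\partial_2\rho(\Theta^*)}{1-r}\ne0 .$$

Let $h$ be the least common multiple of $q$ and $Q$. For integers $n$, define the evenly spaced zero-one patterns of frequency $r$, and their correlations with the calendar, by

$$B^{(n)}_j=\Big\lfloor\frac{aj+n}{q}\Big\rfloor-\Big\lfloor\frac{a(j-1)+n}{q}\Big\rfloor,\qquad \Gamma_n=\frac1h\sum_{j=1}^hB^{(n)}_jz_j .$$

Both have period $q$ in $n$. Put $\Gamma_-=\min_n\Gamma_n$ and $\Gamma_+=\max_n\Gamma_n$. Next let

$$\vartheta(\pi,u)=\Big(\theta_1+\frac u\pi,\ \theta_2-\frac u{1-\pi}\Big).$$

For $\Theta$ near $\Theta^*$, Condition 2 gives a unique $u^*$ near zero with $\rho(\vartheta(r,u^*))=r$. It vanishes exactly when $\nu=r$. The *locking condition* is

$$(1-\alpha)\varepsilon\Gamma_-<u^*<(1-\alpha)\varepsilon\Gamma_+ .\tag{2.3}$$

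**Theorem 2.1.** *Under Assumptions 1 and 2 and Conditions 1 and 2, there is $\varepsilon_0>0$, not depending on the group sizes, such that the following statements hold whenever $0<\varepsilon\le\varepsilon_0$ and $\|\Theta-\Theta^*\|\le\varepsilon_0$.*

*(i) Under (G) and (2.3),*
$$\pi_j\to r\quad\text{and}\quad\hat\Theta_j\to\vartheta(r,u^*)\qquad\text{a.s.}$$

*(ii) Under (F) and (2.3), there are $c,C>0$ not depending on $m$ such that, for all large $m$,*
$$\limsup_{j\to\infty}\big(|\pi_j-r|+\|\hat\Theta_j-\vartheta(r,u^*)\|\big)\le Ce^{-cm}\qquad\text{a.s.}$$

*(iii) Under (G), suppose that $Q$ divides $q$ and that $u^*$ lies outside the closure of the interval in (2.3). Then $\mathbb P(\pi_j\to r)=0$.*

**Remark 2.** The locking region is rarely empty. We have $\sum_{n=0}^{q-1}B_j^{(n)}=a$, so the $\Gamma_n$ sum to zero. Let $\bar z_i$ be the average of $z$ over the residue class $i$ modulo $q$. If $ai+n\equiv0\pmod q$, then $\Gamma_n-\Gamma_{n-1}=(\bar z_i-\bar z_{i+1})/q$. Hence $\Gamma_-<0<\Gamma_+$ unless every $\bar z_i$ vanishes. In particular, this holds for every nonzero $z$ and every fraction whose denominator is a multiple of $Q$. Condition (2.3) then describes an open strip around the curve $\rho=r$.

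Inside the strip, the estimated treatment effect has asymptotic bias $u^*/\{r(1-r)\}$. This is of first order in $\varepsilon$ and does not depend on the delays or missing rates.

The next theorem replaces the usual central limit theorem for the allocation proportion.

**Theorem 2.2.** *In the setting of Theorem 2.1(i), suppose also that (2.1) holds. Put $v=\alpha(2-\alpha)r(1-r)$.*

*(i) If $\alpha<1/2$, then $\sqrt{\tau_j}\,(\pi_j-r)\xrightarrow{D}\mathrm N\big(0,\,v/(1-2\alpha)\big)$.*

*(ii) If $\alpha=1/2$, then $\sqrt{\tau_j/\log\tau_j}\,(\pi_j-r)\xrightarrow{D}\mathrm N(0,v)$.*

*(iii) If $\alpha>1/2$, then $\tau_j^{1-\alpha}(\pi_j-r)$ converges almost surely to a finite random variable without atoms.*

*In all cases $\hat\rho_j-\pi_j=O(\chi_j/\tau_j)$ almost surely.*

The limits in (i) and (ii) do not involve the response variances or the missing rates, which determine the Cramér–Rao bound in [8]. Once the design is locked, the estimated target follows the randomization noise.

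Now let $Z_j=\sqrt{\tau_j}(\hat\theta_{j,1}-\hat\theta_{j,2})/\hat s_j$ be a Wald statistic, where $\hat s_j$ converges in probability to some $s\in(0,\infty)$. Let $\Lambda$ be the absolute difference between the averages of $\varepsilon z_j$ over even and odd $j$.

**Corollary 2.3.** *Suppose that Assumption 2, Condition 1, (G) and (2.1) hold, and that $\rho(y_1,y_2)=1-\rho(y_2,y_1)$. Let $\Theta^*=(\theta^*,\theta^*)\in\mathcal I^2$ with $\partial_1\rho(\Theta^*)\neq0$. If $\varepsilon$ and $\|\Theta-\Theta^*\|$ are small enough and*

$$|\theta_1-\theta_2|<(1-\alpha)\Lambda,$$

*then both estimators converge almost surely to $\bar\theta=(\theta_1+\theta_2)/2$. Moreover:*

*(i) If $\alpha<1/2$, then*
$$Z_j\xrightarrow{D}\mathrm N\Big(0,\ \frac{\alpha(2-\alpha)}{4(1-2\alpha)\{s\,\partial_1\rho(\bar\theta,\bar\theta)\}^2}\Big).$$

*(ii) If $\alpha\ge1/2$, then $|Z_j|\to\infty$ in probability. For $\alpha=1/2$, each sign has limiting probability $1/2$.*

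So for $\alpha<1/2$ the test is inconsistent against a whole interval of fixed alternatives. For $\alpha\ge1/2$ its type I error tends to one. This includes the value $\alpha=2/3$ used in [8].

The last result shows that the jump in (2.2) is responsible for the bias.

**Proposition 2.4.** *Under Assumptions 1 and 2, with any $\varepsilon$, replace (2.2) by any rule based on the available data. Suppose that, almost surely, $p_j$ stays away from $0$ and $1$ and $p_{j+1}-p_j\to0$. Then $\hat\Theta_j\to\Theta$ almost surely.*

### 2.3 Target Allocation Proportions

Condition 2 holds for standard targets. For binary responses, write $\theta_k=P_k$ and take $\mathcal I=(0,1)$ and $\theta_{0,k}=1/2$.

(i) For the RSIHR target [17], $\rho=\sqrt{P_1}/(\sqrt{P_1}+\sqrt{P_2})$, we have
$$K=\frac{1-r}{2P_1^*}+\frac r{2P_2^*}>0 .$$

(ii) For the Neyman target,
$$K=\frac{(1-r)(1-2P_1^*)}{2P_1^*(1-P_1^*)}+\frac{r(1-2P_2^*)}{2P_2^*(1-P_2^*)}.$$
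This is nonzero when $P_1^*$ and $P_2^*$ lie on the same side of $1/2$.

(iii) For positive continuous responses with known standard deviations $\sigma_k$, the target of Zhang and Rosenberger [18] is $\rho=\sigma_1\sqrt{\theta_2}/(\sigma_1\sqrt{\theta_2}+\sigma_2\sqrt{\theta_1})$. Here
$$K=-\frac{1-r}{2\theta_1^*}-\frac r{2\theta_2^*}<0 .$$

## 3 Numerical Illustration

The numbers below are limits computed from Section 2 for growing groups and a sufficiently small calendar effect. They are not simulation results. Both examples use binary responses and the RSIHR target.

### 3.1 The Case of Alternating Periods

Let $z_j=(-1)^j$, let $\beta_1=\beta_2=\beta$, and use $\hat s_j^2=\tau_j\sum_k\hat\theta_{j,k}(1-\hat\theta_{j,k})/T_{j,k}$. With $\bar P=(P_1+P_2)/2$, the variance in Corollary 2.3(i) is

$$\frac{4\alpha(2-\alpha)(1-\beta)\bar P}{(1-2\alpha)(1-\bar P)} .$$

Table 1 gives the limiting rejection probability of the nominal two-sided 5% test. The probability is the same under the null hypothesis and under every alternative in the locked range.

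**Table 1.** The locked design with $\bar P=1/2$ and $\beta=0$.

| $\alpha$ | Locked if $\lvert P_1-P_2\rvert$ is below | Order of $\pi_j-1/2$ | Rejection probability |
|---|---|---|---|
| 0.10 | $0.90\Lambda$ | $\tau_j^{-1/2}$ | 0.04 |
| 0.25 | $0.75\Lambda$ | $\tau_j^{-1/2}$ | 0.29 |
| 0.40 | $0.60\Lambda$ | $\tau_j^{-1/2}$ | 0.58 |
| 1/2 | $\Lambda/2$ | $(\log\tau_j/\tau_j)^{1/2}$ | 1 |
| 2/3 | $\Lambda/3$ | $\tau_j^{-1/3}$ | 1 |

### 3.2 The Case of a Weekly Cycle

Suppose that groups are recruited daily and that success probabilities are higher by $\varepsilon$ at weekends. Then $z_j=5/7$ on two consecutive days of each week, and $z_j=-2/7$ on the others. Take $\Theta^*=(0.64,0.36)$, so that $r=4/7$.

The patterns are the cyclic shifts of $0101011$, which gives $\Gamma_-=-1/49$ and $\Gamma_+=6/49$. For $\alpha=2/3$, the design allocates $4/7$ of the patients to treatment 1 throughout the strip (2.3). Across the strip, the bias of the estimated treatment effect runs from $-\varepsilon/36$ to $\varepsilon/6$.

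## 4 Concluding Remarks

Group ERADE is efficient for homogeneous responses, but with large groups its consistency can be destroyed by an arbitrarily small periodic effect. The effect need not favor either treatment, because the design itself selects the periods in which each treatment is oversampled. Proposition 2.4 indicates a remedy, namely allocation probabilities that change slowly from group to group.

The results are asymptotic, and we have not optimized the constants. Theorem 2.1(ii) requires the group size to be large for the given effect, and we make no claim for groups of about ten patients as simulated in [8]. The bound $\varepsilon_0$ also depends on the fraction $r$.

Three questions remain open: (1) the limit of the design on the boundaries of the strips and between them; (2) the total measure of the locked parameters for a fixed $\varepsilon$; (3) the extension to random group sizes, vector parameters and more than two treatments.

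## References

[1] B. Efron, Forcing a sequential experiment to be balanced, *Biometrika* 58 (1971) 403–417.

[2] F. Hu, L.-X. Zhang, Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials, *Ann. Statist.* 32 (2004) 268–301.

[3] F. Hu, W. F. Rosenberger, L.-X. Zhang, Asymptotically best response-adaptive randomization procedures, *J. Statist. Plann. Inference* 136 (2006) 1911–1922.

[4] F. Hu, L.-X. Zhang, X. He, Efficient randomized-adaptive designs, *Ann. Statist.* 37 (2009) 2543–2560.

[5] L.-X. Zhang, Efficient doubly adaptive biased coin designs for multiple treatments, arXiv:2607.17176 (2026).

[6] R. Yagouti, R. Degenne, E. Kaufmann, On response-adaptive targeting strategies for multi-treatment experiments, arXiv:2606.17777 (2026).

[7] G. Zhai, Y. Li, L. Zhang, F. Hu, Group response-adaptive randomization with delayed and missing responses, *Stat. Med.* 43 (2024).

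[8] G. Zhang, L. Zhang, Group efficient randomized-adaptive designs with delayed and missing responses, arXiv:2606.18942 (2026).

[9] J. M. Steele, Efron's conjecture on vulnerability to bias in a method for balancing sequential trials, *Biometrika* 67 (1980) 503–504.

[10] L. Duan, F. Hu, Doubly adaptive biased coin designs with heterogeneous responses, *J. Statist. Plann. Inference* 139 (2009) 3220–3230.

[11] S. S. Villar, J. Bowden, J. Wason, Response-adaptive designs for binary responses: how to offer patient benefit while being robust to time trends?, *Pharm. Stat.* 17 (2018) 182–197.

[12] C. Qin, D. Russo, Adaptive experimentation in the presence of exogenous nonstationary variation, arXiv:2202.09036 (2022).

[13] R. M. Gray, Oversampled sigma-delta modulation, *IEEE Trans. Commun.* 35 (1987) 481–489.

[14] R. Adler, A study of locking phenomena in oscillators, *Proc. IRE* 34 (1946) 351–357.

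[15] D. A. Freedman, Bernard Friedman's urn, *Ann. Math. Statist.* 36 (1965) 956–970.

[16] C. C. Heyde, Asymptotics and criticality for a correlated Bernoulli process, *Aust. N. Z. J. Stat.* 46 (2004) 53–57.

[17] W. F. Rosenberger, N. Stallard, A. Ivanova, C. N. Harper, M. L. Ricks, Optimal adaptive designs for binary response trials, *Biometrics* 57 (2001) 909–913.

[18] L. Zhang, W. F. Rosenberger, Response-adaptive randomization for clinical trials with continuous outcomes, *Biometrics* 62 (2006) 562–569.

[19] P. Hall, C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

## 5 Appendix

### A.1 Notation and noise bounds

Let $\mathcal F_j$ be generated by the responses, delays, missingness indicators and assignments of the first $j$ groups, together with $b_1,\dots,b_{j+1}$. Set $b_1=b_2=0$. Write $p_{j,1}=p_j$ and $p_{j,2}=1-p_j$, and similarly $\pi_{j,k}$. The symbol $\Delta$ denotes the backward difference in $j$.

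Pathwise relations hold almost surely for all large indices. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are deterministic. They do not depend on $\varepsilon_0$, $\varepsilon$, $\Theta$, the group sizes or the number $\zeta$ introduced below.

We use three standard facts about martingale differences $V_i$; see [19] for the first and third.

- **Strong law.** If $\sup_i\mathbb EV_i^2<\infty$, then $n^{-1}\sum_{i\le n}V_i\to0$ a.s.
- **Bernstein's inequality.** Suppose that $\mathbb E(|V_i|^n\mid\text{past})\le n!\,b^{n-2}v_i/2$ for all $n\ge2$, with constants $b$ and $v_i$. Then $\mathbb P(|\sum V_i|>t)\le2\exp\{-t^2/(2\sum v_i+2bt)\}$.
- **Central limit theorem.** Suppose that the terms of an array are bounded by constants tending to zero, and that the conditional variances in a row sum to $\sigma^2+o_P(1)$. Then the row sums converge in law to $\mathrm N(0,\sigma^2)$.

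Since $\chi_j$ is nondecreasing, summation by parts gives, for any numbers $y_j$ and any $M\ge0$,

$$\max_{s\le i<t}\sum_{i<j\le t}y_j\le M\quad\Longrightarrow\quad\sum_{s<j\le t}\chi_jy_j\le M\chi_t .\tag{A.1}$$

In particular, $\sum_{j\le t}\chi_jz_j=O(\chi_t)$.

Let $\tilde S_{j,k}$, $\tilde T_{j,k}$ and $\tilde\Theta_j$ be computed from all nonmissing responses of the first $j$ groups, whether or not they have arrived. Define

$$\chi_jw_j=|\Delta N_j-\chi_jp_j|+\sum_k|\Delta\tilde T_{j,k}-(1-\beta_k)\chi_jp_{j,k}|+\sum_k|\Delta\tilde S_{j,k}-(\theta_k+\varepsilon z_j)\Delta\tilde T_{j,k}| .$$

Let $A_j$ count the triples $(g,i,k)$ with $g\le j$ and $\eta^{(g)}_{i,k}>j-g$. It is a sum of independent indicators with mean at most $\mu\chi_j$, where $\mu$ is the sum of the two mean delays. Let $R_{j,k}$ be the sum of the centered responses counted in $\tilde T_{j,k}$ but not in $T_{j,k}$. Put

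$$\chi_jw'_j=(A_j-\mu\chi_j)^++|R_{j,1}|+|R_{j,2}| .$$

In order of enrollment, $R_{j,k}$ is a sum of martingale differences whose Bernstein constants satisfy $\sum v_i=O(\mu\chi_j)$. Hence

$$\mathbb P(w_j>t\mid\mathcal F_{j-1})+\mathbb P(w_j'>t)\le C\exp\{-c\chi_j\min(t,t^2)\}.\tag{A.2}$$

By the Borel–Cantelli lemma, $w_j+w_j'\to0$ under (G), and $w_j+w'_j=O(\log j)$ under (F). In both cases $\chi_j(1+w_j+w'_j)=o(\tau_j)$.

Fix $0<\zeta\le\varepsilon_0<1$. Call $j$ *good* if $w_j\le\zeta$ and $w'_{j-1}\le\zeta$. Put $\omega_j=(1+w_j)I\{j\text{ is not good}\}$.

**Lemma A.1.** *Under (G), all large $j$ are good. Under (F), there is $\delta\le C_\zeta e^{-c_\zeta m}$ such that, uniformly in $s<t$,*

$$\sum_{s<j\le t}\omega_j\le\delta(t-s)+o(t).$$

*Proof.* Only (F) needs an argument. We have
$$\omega_j\le(1+w_j)I\{w_j>\zeta\}+2I\{w'_{j-1}>\zeta\}.$$
The first term has bounded second moment and conditional mean at most $C_\zeta e^{-c_\zeta m}$, so the strong law gives the bound for it.

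For the second term, define $w_j''$ like $w_j'$, using only the last $l$ groups. It is $\mathcal F_j$-measurable and satisfies (A.2) conditionally on $\mathcal F_{j-l}$, with constants free of $l$. The strong law along each residue class modulo $l$ gives the bound for $I\{w_j''>\zeta\}$.

A delay $\eta$ can cause $w_j'\ne w_j''$ for at most $(\eta-l)^+$ values of $j$. Also, the largest delay in the first $t$ groups is $o(t)$, since the means are finite. Thus the number of $j\in(s,t]$ with $w_j'\ne w_j''$ is at most
$$m(t-s)\sum_k\mathbb E(\eta^{(1)}_{1,k}-l)^++o(t).$$
Choose $l$ so that the coefficient of $t-s$ is at most $e^{-m}$. ∎

### A.2 The estimators

**Lemma A.2.** *Put $u_j=\varepsilon\tau_j^{-1}\sum_{g\le j}\chi_gp_gz_g$. Then $T_{j,k}$ and $\tilde T_{j,k}$ both equal $(1-\beta_k)\pi_{j,k}\tau_j+o(\tau_j)$, and*

$$\hat\Theta_j=\vartheta(\pi_j,u_j)+o(1),\qquad\tilde\Theta_j=\vartheta(\pi_j,u_j)+o(1).\tag{A.3}$$

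*Moreover $\limsup_j|\hat\theta_{j,k}-\theta_k|\le\varepsilon$, $\hat\rho_j=r+O(\varepsilon_0)$ and $\pi_{j,k}\ge c$.*

*Proof.* A response does not affect the design before it arrives. So the centered responses to treatment $k$, listed in order of arrival, are martingale differences with bounded variances. If $T_{j,k}\to\infty$, the strong law gives $\limsup|\hat\theta_{j,k}-\theta_k|\le\varepsilon$. Otherwise $\hat\theta_{j,k}$ is eventually constant.

In either case $\hat\Theta_j$ eventually stays in a compact subset of $\mathcal I^2$. Since $\alpha>0$, the probabilities $p_j$ stay away from $0$ and $1$.

The strong law in order of enrollment gives, with errors $o(\tau_j)$,

$$N_j\approx\sum_{g\le j}\chi_gp_g,\quad\tilde T_{j,k}\approx(1-\beta_k)\sum_{g\le j}\chi_gp_{g,k},\quad\tilde S_{j,k}\approx(1-\beta_k)\sum_{g\le j}\chi_gp_{g,k}(\theta_k+\varepsilon z_g).$$

The same holds without tildes, because $A_j$ and $R_{j,k}$ are $o(\tau_j)$. Together with $\sum_{g\le j}\chi_gz_g=o(\tau_j)$, this gives (A.3).

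In particular $T_{j,k}\to\infty$, so the bound on $\hat\theta_{j,k}$ applies. It follows that $\hat\rho_j=r+O(\varepsilon_0)$ and, for small $\varepsilon_0$, that $p_{j,k}\ge\alpha\min(r,1-r)/2$ eventually. ∎

**Proof of Proposition 2.4.** The derivation of (A.3) used only that $p_j$ stays away from $0$ and $1$. The partial sums of $z$ are bounded, so summation by parts gives

$$\sum_{g\le j}\chi_gp_gz_g=O\Big(\chi_j+\sum_{g<j}\chi_g|p_{g+1}-p_g|\Big)=o(\tau_j).$$

Thus $u_j\to0$, and (A.3) gives the result. ∎

### A.3 Reduction to a rotation

Define the scaled imbalance

$$x_j=\frac{N_j-\tau_j\rho(\tilde\Theta_j)}{(1-\alpha)\chi_j}.$$

It satisfies the identity

$$(1-\alpha)\Big(x_j-\frac{\chi_{j-1}}{\chi_j}x_{j-1}\Big)=\frac{\Delta N_j}{\chi_j}-\rho(\tilde\Theta_{j-1})-\frac{\tau_j}{\chi_j}\Delta\rho(\tilde\Theta_j).\tag{A.4}$$

Since $(\tilde T_{j,k}+1)\Delta\tilde\theta_{j,k}=\Delta\tilde S_{j,k}-\tilde\theta_{j-1,k}\Delta\tilde T_{j,k}$, Lemma A.2 gives

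$$\frac{\tau_j}{\chi_j}\Delta\tilde\theta_{j,k}=\frac{p_{j,k}}{\pi_{j,k}}\big(\theta_k+\varepsilon z_j-\tilde\theta_{j-1,k}\big)+O(w_j)+o(1).\tag{A.5}$$

The right side is $O(\varepsilon_0+w_j)$. By (2.2), therefore,

$$x_j-\frac{\chi_{j-1}}{\chi_j}x_{j-1}=b_j-r+O(\varepsilon_0+w_j).\tag{A.6}$$

Delays only perturb the switching threshold. Indeed, $(T_{j,k}+1)(\tilde\theta_{j,k}-\hat\theta_{j,k})$ is the sum of $\xi-\tilde\theta_{j,k}$ over the responses still awaited. Its absolute value is at most $|R_{j,k}|+3\varepsilon A_j$. Hence

$$\frac{\tau_j}{\chi_j}\,|\hat\rho_j-\rho(\tilde\Theta_j)|=O(\varepsilon_0+w_j').\tag{A.7}$$

Consequently there is $\gamma=C\varepsilon_0$ such that, at every large good $j$, the error in (A.6) is at most $\gamma/2$ and

$$b_j=1\ \text{ if }x_{j-1}<-\gamma,\qquad b_j=0\ \text{ if }x_{j-1}>\gamma .\tag{A.8}$$

We take $\varepsilon_0$ so small that $\gamma\le1/(20qh)$. Let $J=[-r-2\gamma,\ 1-r+2\gamma]$, and call $j$ *regular* if it is good and $x_{j-1}\in J$.

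**Lemma A.3.** *At every large regular $j$, we have $x_j\in J$ and $|\Delta x_j-(b_j-r)|\le\gamma$. Under (G), all large $j$ are regular. Under (F) with $m$ large, at most $C\delta(t-s)+o(t)$ indices in $(s,t]$ are not regular. In both cases $\pi_j-\hat\rho_j\to0$.*

*Proof.* Under (G), (A.6) and (A.8) give $|x_j|\le\max\{|x_{j-1}|-1/(2q),\,2\}$ for large $j$. Thus $x_j$ is bounded, and $\chi_{j-1}/\chi_j$ can be replaced by $1$ in (A.6) at cost $o(1)$. In both cases, then, $|\Delta x_j-(b_j-r)|\le\gamma$ at large good $j$.

By (A.8), a good step starting in $J$ ends in $J$. A good step starting outside $J$ either enters $J$ or reduces the distance to $J$ by at least $1/(2q)$. So the integers $D_j=\lceil2q\operatorname{dist}(x_j,J)\rceil$ satisfy

$$D_j\le D_{j-1}-I\{D_{j-1}>0\}+C\omega_j .$$

Under (G), it follows that $D_j=0$ eventually.

Under (F), take $m$ so large that $C\delta<1$. Sum the inequality from the last zero of $D$ before $t$, or from a fixed index if there is none. Lemma A.1 gives $D_t=o(t)$. Summing over $(s,t]$ now shows that $D_{j-1}>0$ for at most $D_s+C\sum_{s<j\le t}\omega_j$ indices. This gives the stated count.

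In both cases $\chi_jx_j=o(\tau_j)$, which with (A.3) proves the last claim. ∎

### A.4 The phase and its drift

Changing the signs of the responses, of $z$ and of the arguments of $\rho$ changes the sign of $K$ and preserves (2.3). So we may assume $K>0$.

Let $G(\pi,u)=\rho(\vartheta(\pi,u))$. At $(\Theta,\pi,u)=(\Theta^*,r,0)$ we have $G=r$, $G_\pi=0$ and $G_u=K$. Hence, for $\Theta$ near $\Theta^*$ and $\pi$ near $r$, the equation $G(\pi,u)=\pi$ has a unique small solution $u=\kappa(\pi)$. It satisfies

$$\kappa(r)=u^*,\qquad\kappa'=(1-G_\pi)/G_u .$$

For small $\varepsilon_0$, on the relevant range $|\pi-r|\le C\varepsilon_0$, we have $K/2\le G_u\le2K$, and $\kappa'$ is as close to $1/K$ as we wish. Lemmas A.2 and A.3 give $G(\pi_j,u_j)-\pi_j\to0$. Therefore $u_j-\kappa(\pi_j)\to0$, and

$$\hat\Theta_j=\vartheta(\pi_j,\kappa(\pi_j))+o(1),\qquad \tilde\Theta_j=\vartheta(\pi_j,\kappa(\pi_j))+o(1).\tag{A.9}$$

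Put $H(\pi)=\kappa(\pi)-(1-\alpha)\kappa'(\pi)(\pi-r)$. Since $\alpha>0$, the mean value theorem gives, for small $\varepsilon_0$ and $\pi\ne r$,

$$0\le\frac{H(\pi)-u^*}{\pi-r}\le\frac2K .\tag{A.10}$$

Define

$$L_j=\sum_{i\le j}b_i,\qquad\ell_j=L_j-rj,\qquad\phi_j=\ell_j-x_j-r .$$

We call $\phi_j$ the *phase*. At regular $j$ we have $|\Delta\phi_j|\le\gamma$. Whenever $x_j\in J$, the integer $L_j$ satisfies

$$rj+\phi_j-2\gamma\le L_j\le rj+\phi_j+1+2\gamma .\tag{A.11}$$

Thus $L_j=\lfloor rj+\phi_j\rfloor+1$, unless $rj+\phi_j$ is within $2\gamma$ of an integer.

**Lemma A.4.** *Suppose that every $j\in(t-h,t]$ is regular and has $b_j=B_j^{(n)}$. Then, with $G_u$ evaluated at $(\pi_t,\kappa(\pi_t))$,*

$$\phi_t-\phi_{t-h}=\frac{hG_u}{1-\alpha}\big\{(1-\alpha)\varepsilon\Gamma_n-H(\pi_t)\big\}+O(\zeta)+o(1).$$

*Proof.* Write $\pi=\pi_t$, $\kappa=\kappa(\pi)$ and $g_k=\partial_k\rho(\vartheta(\pi,\kappa))$. Then

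$$G_u=\frac{g_1}\pi-\frac{g_2}{1-\pi},\qquad G_\pi=-\kappa\Big(\frac{g_1}{\pi^2}+\frac{g_2}{(1-\pi)^2}\Big).$$

Within the block, $\pi_j=\pi+o(1)$. By (A.4), (A.5) and (A.9), up to an error $O(\zeta)+o(1)$,

$$\begin{aligned}(1-\alpha)\Delta x_j&=p_j-\pi-g_1\frac{p_j}\pi\Big(\varepsilon z_j-\frac\kappa\pi\Big)-g_2\frac{1-p_j}{1-\pi}\Big(\varepsilon z_j+\frac\kappa{1-\pi}\Big)\\&=(1-G_\pi)(p_j-\pi)+G_u\kappa-\varepsilon z_j\{g_1+g_2+G_u(p_j-\pi)\}.\end{aligned}$$

Also $p_j-\pi=(1-\alpha)(b_j-\pi)+o(1)$. Over the block, the averages of $b_j$, $z_j$ and $b_jz_j$ are $r$, $0$ and $\Gamma_n$. Using $1-G_\pi=G_u\kappa'(\pi)$, the average of the right side is $G_u\{H(\pi)-(1-\alpha)\varepsilon\Gamma_n\}+o(1)$. Finally $\ell_t=\ell_{t-h}$, so $\phi_t-\phi_{t-h}=-(x_t-x_{t-h})$. ∎

The next lemma is the locking mechanism. The pattern with the lowest correlation stops the phase from rising, and the pattern with the highest correlation stops it from falling.

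**Lemma A.5.** *Assume (2.3), and let $\zeta$ be small enough, depending on $\Theta$ and $\varepsilon$. Let $s$ be large, and let every $j\in(s,t]$ be regular. If $\pi_j\ge r-\zeta$ on $(s,t]$, then $\ell_t-\ell_s\le4$. If $\pi_j\le r+\zeta$ on $(s,t]$, then $\ell_t-\ell_s\ge-4$.*

*Proof.* Consider the first statement. Choose $n$ with $\Gamma_n=\Gamma_-$ and
$$\phi^*:=\frac{n+1/2}q\in(\phi_s+1,\phi_s+2].$$
This is possible because $\Gamma_n$ has period $q$.

Suppose that the phase first exceeds $\phi^*$ at some time $t'\le t$. Its steps are at most $\gamma$, so $t'-h>s$, and $|\phi_j-\phi^*|\le(h+1)\gamma$ for $t'-h\le j\le t'$. The number $rj+\phi^*$ is at distance at least $1/(2q)>(h+3)\gamma$ from the integers. By (A.11),

$$L_j=\lfloor(aj+n)/q\rfloor+1\qquad(t'-h\le j\le t').$$

So the block $(t'-h,t']$ follows the pattern $B^{(n)}$.

By (A.10), $H(\pi_{t'})\ge u^*-2\zeta/K$, and by (2.3), $u^*>(1-\alpha)\varepsilon\Gamma_-$. For small $\zeta$, Lemma A.4 gives $\phi_{t'}<\phi_{t'-h}\le\phi^*$, a contradiction.

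Hence $\phi_t\le\phi_s+2$. Since $x_s,x_t\in J$, we obtain $\ell_t-\ell_s\le3+4\gamma\le4$.

The second statement follows in the same way, using a level in $[\phi_s-2,\phi_s-1)$ with $\Gamma_n=\Gamma_+$. ∎

### A.5 Proof of Theorem 2.1

Put $Y_j=N_j-r\tau_j$. By (2.2), the strong law and $\hat\rho_j-\pi_j\to0$,

$$Y_t=\alpha\sum_{j\le t}\chi_j(\pi_{j-1}-r)+(1-\alpha)\sum_{j\le t}\chi_j(b_j-r)+o(\tau_t).\tag{A.12}$$

*Parts (i) and (ii).* Fix $\zeta$ as in Lemma A.5. Put $\delta'=0$ under (G), and $\delta'=C\delta$ with a suitable $C$ under (F). If $s$ is large and $\pi_j\ge r$ on $(s,t]$, then

$$\sum_{s<j\le t}\chi_j(b_j-r)\le\delta'(\tau_t-\tau_s)+o(\tau_t).\tag{A.13}$$

Under (G), this follows from Lemma A.5 and (A.1). Under (F), split $(s,t]$ into runs of regular indices and the remaining indices. Each run adds at most $4$ to $\ell$, and each remaining index adds at most $1$. Lemma A.3 then gives (A.13).

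Let $y=\limsup(\pi_j-r)$, and suppose that $y>\delta'$. Let $t\to\infty$ along a sequence with $\pi_t-r\to y$, and choose $s$ with $\tau_s/\tau_t\to1-y/2$. For $j\le t$ we have $|\pi_t-\pi_j|\le(\tau_t-\tau_j)/\tau_t$, so $\pi_j\ge r$ on $(s,t]$.

The definition of $y$ gives $Y_t-Y_s\ge y(\tau_t-\tau_s)-o(\tau_t)$. On the other hand, (A.12) and (A.13) give

$$Y_t-Y_s\le\{\alpha y+(1-\alpha)\delta'\}(\tau_t-\tau_s)+o(\tau_t).$$

These bounds force $y\le\delta'$, a contradiction. In the same way, $\liminf(\pi_j-r)\ge-\delta'$. The statements about $\hat\Theta_j$ follow from (A.9).

*Part (iii).* Here $h=q$. Suppose that $u^*<(1-\alpha)\varepsilon\Gamma_-$; the other case is symmetric. Work on the event $\{\pi_j\to r\}$, and allow constants to depend on $\Theta$ and $\varepsilon$. Take $\zeta$ small. By Lemma A.4 there is $c_0>0$ such that every late block of length $q$ that follows some pattern $B^{(n)}$ raises the phase by at least $c_0$.

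Fix a large $s$, and let $n/q$ be a multiple of $1/q$ nearest to $\phi_s$. Let $t\le\infty$ be the first later time with $|\phi_t-\phi_s|\ge1/(4q)$. For $s\le j\le t$,

$$|\phi_j-n/q|\le3/(4q)+\gamma<1/q-2\gamma .$$

By (A.11), $L_j$ is then one of the two numbers

$$\lfloor(aj+n-1)/q\rfloor+1,\qquad\lfloor(aj+n)/q\rfloor+1 .$$

They coincide except on the single residue class $aj+n\equiv0\pmod q$.

Cut $[s,t]$ into blocks at the times of a different residue class. Each complete block contains just one exceptional time, so it follows $B^{(n-1)}$ or $B^{(n)}$. Therefore

$$\phi_j-\phi_s\ge c_0\big((j-s)/q-2\big)^+-2q\gamma\qquad(s\le j\le t).$$

Since $2q\gamma<1/(4q)$, the difference $t-s$ is bounded by a constant, and $\phi_t\ge\phi_s+1/(4q)$.

Iterating gives $\ell_j-\ell_i\ge c(j-i)-C$ for all large $i<j$. By (A.1), $\liminf_t\tau_t^{-1}\sum_{j\le t}\chi_j(b_j-r)\ge c>0$. But (A.12) and $\pi_j\to r$ force this quantity to tend to zero. So the event has probability zero. ∎

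### A.6 Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2.** In this proof, the constants in $O(\cdot)$ may be random. Eventually $|\pi_j-r|\le\zeta$ and all indices are regular, so Lemma A.5 gives $\sup_j|\ell_j|<\infty$. Since $x_j$ is bounded, (A.7) gives $\hat\rho_j-\pi_j=O(\chi_j/\tau_j)$.

Put $m_j=\Delta N_j-\chi_jp_j$. By (2.2),

$$Y_j=\Big(1+\frac{\alpha\chi_j}{\tau_{j-1}}\Big)Y_{j-1}+m_j+(1-\alpha)\chi_j\Delta\ell_j+O(\chi_j^2/\tau_j).$$

We have $(1+t)^{-\alpha}(1+\alpha t)=1+O(t^2)$ and $|Y_j|\le\tau_j$. With $\psi_j=\chi_j\tau_j^{-\alpha}$, it follows that

$$\Delta(\tau_j^{-\alpha}Y_j)=\tau_j^{-\alpha}m_j+(1-\alpha)\psi_j\Delta\ell_j+O(\chi_j^2\tau_j^{-1-\alpha}).$$

Because $\chi_j$ is nondecreasing, $(\psi_{j-1}-\psi_j)^+=O(\chi_j^2\tau_j^{-1-\alpha})$. This bounds the total variation of $\psi$. Summing by parts and using the boundedness of $\ell$, we get

$$\frac{Y_t}{\tau_t^{\alpha}}-\frac{Y_s}{\tau_s^{\alpha}}=\sum_{s<j\le t}\frac{m_j}{\tau_j^{\alpha}}+O\Big(\psi_s+\psi_t+\sum_{s<j\le t}\chi_j^2\tau_j^{-1-\alpha}\Big).\tag{A.14}$$

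For fixed $s$, (2.1) shows that the error is $o(\tau_t^{1/2-\alpha})$ if $\alpha<1/2$, and $O(1)$ if $\alpha=1/2$. If $\alpha>1/2$, it is $o(\tau_s^{1/2-\alpha})$, uniformly in $t>s$.

The conditional variance of $m_j$ is $\chi_jp_j(1-p_j)$. Since $b_j\in\{0,1\}$ and $\hat\rho_j\to r$,

$$p_j(1-p_j)=v+\alpha(1-\alpha)(1-2r)\Delta\ell_j+o(1).$$

Consecutive weights $\chi_j\tau_j^{-2\alpha}$ have ratio tending to one, so the term in $\Delta\ell_j$ is negligible after summation by parts. The conditional variances of $\tau_j^{-\alpha}m_j$ therefore sum asymptotically to:

- $v\tau_t^{1-2\alpha}/(1-2\alpha)$ over $j\le t$, if $\alpha<1/2$;
- $v\log\tau_t$ over $j\le t$, if $\alpha=1/2$;
- $v\tau_s^{1-2\alpha}/(2\alpha-1)$ over $j>s$, if $\alpha>1/2$.

Split each $m_j$ into the contributions of single patients, which are bounded by one. The central limit theorem gives (i) and (ii).

If $\alpha>1/2$, the martingale in (A.14) is bounded in $L^2$. Hence $\tau_j^{-\alpha}Y_j$ converges almost surely to some $\Xi$. Moreover,

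$$\tau_s^{\alpha-1/2}\big(\Xi-\tau_s^{-\alpha}Y_s\big)\xrightarrow{D}\mathrm N\big(0,v/(2\alpha-1)\big).\tag{A.15}$$

This convergence also holds conditionally on any events $E_s\in\mathcal F_s$ whose probabilities are bounded below. Indeed, such conditioning preserves the martingale property after time $s$ and the limit of the conditional variances.

Suppose that $\mathbb P(\Xi=y)>0$ for some $y$. Choose $E_s\in\mathcal F_s$ with $\mathbb P(E_s\triangle\{\Xi=y\})\to0$. Split $E_s$ in two according to whether $y-\tau_s^{-\alpha}Y_s\ge0$. Both parts belong to $\mathcal F_s$, and along a subsequence one of them has probability bounded below. Conditionally on that part, the left side of (A.15) lies in a fixed closed half-line with endpoint zero, with probability tending to one. This contradicts the normal limit. So $\Xi$ has no atoms. ∎

**Proof of Corollary 2.3.** By symmetry, $r=1/2$ and $K=4\partial_1\rho(\Theta^*)\neq0$. The two patterns are the indicators of even and odd $j$, so $\varepsilon\Gamma_\pm=\pm\Lambda/4$. Since $\rho(y,y)=1/2$, we have $u^*=(\theta_2-\theta_1)/4$ and $\vartheta(1/2,u^*)=(\bar\theta,\bar\theta)$. Thus the hypothesis is (2.3), and Theorem 2.1(i) gives the limits of the estimators.

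By the mean value theorem,

$$\hat\rho_j-\tfrac12=\rho(\hat\theta_{j,1},\hat\theta_{j,2})-\rho(\hat\theta_{j,2},\hat\theta_{j,2})=\{\partial_1\rho(\bar\theta,\bar\theta)+o(1)\}(\hat\theta_{j,1}-\hat\theta_{j,2}).$$

Also $\hat\rho_j-\pi_j=o(\tau_j^{-1/2})$, by Theorem 2.2 and (2.1). Hence

$$Z_j=\frac{1+o_P(1)}{s\,\partial_1\rho(\bar\theta,\bar\theta)}\,\sqrt{\tau_j}\,\big(\pi_j-\tfrac12\big)+o_P(1).$$

Both claims now follow from Theorem 2.2 with $v=\alpha(2-\alpha)/4$. For $\alpha>1/2$, we use that $\Xi\ne0$ almost surely. ∎
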